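\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill Q.E.D.\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Distributed end-effector formation control\\ without Jacobians or rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a distributed formation controller for the end-effectors of fully actuated manipulators with unknown kinematics and dynamics. We assume analytic kinematics and a known bound on the model data, as is the case for revolute arms with parameters in a known compact set. The controller is a linear, time-periodic feedback of the arm's own joint velocity and distance errors. It needs an off-line assignment of probing frequencies and clocks that run at the same rate. With gains independent of the number of arms, every joint configuration that realizes the desired distances is stable, and nearby motions come to rest at such a configuration. This holds for every undirected graph, and also at kinematic singularities. Convergence is exponential when the spring potential satisfies a gradient inequality with exponent $1/2$, in particular at infinitesimally rigid, nonsingular targets. Otherwise it is at least polynomial. With further tuning, the controller recovers any compact part of the region of attraction of the exact-Jacobian gradient flow.
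\end{abstract}

\section{Introduction}

This paper concerns a team of robot arms whose end-effectors have to take up a prescribed shape, for instance before they lift a common load. The shape is specified in the task-space, whereas the torques act at the joints. The usual controllers connect the two through the manipulator Jacobian or an estimate of it. We show that neither is needed, and that the rank conditions accompanying these controllers can be dropped as well.

Our starting point is the work of Wu, Jayawardhana, Garcia de Marina and Xu \cite{Wu}, who join the end-effectors by virtual springs and damp the joints. They obtain local exponential stability for an exact model \cite[Theorem~3.1]{Wu} and for a small Jacobian mismatch \cite[Proposition~4.1]{Wu}. Their most general result \cite[Theorem~4.1]{Wu} gives stability and asymptotic convergence with an adaptive Jacobian. It uses relative position measurements and a known kinematic regressor. It also requires a minimally and infinitesimally rigid shape, operation away from singularities, and small initial errors, including those of the parameter estimate and the gravity compensator. Related designs treat disturbances \cite{WuCDC}, underactuated and flexible arms \cite{Peng1,Peng2}, and adaptive task-space consensus \cite{WangXie}. They too are built on a kinematic model. For point agents that sense relative positions, it is known that rigidity need not be minimal \cite{Sun16}; see \cite{Theran} for a recent general theory at regular points of the edge map.

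A second line of research uses distance measurements only. Agents can locate their neighbors by moving in turns \cite{Cao}, or by a Fourier analysis of the distances recorded during circular motions \cite{Jiang}. The results closest to ours are those of Suttner and Sun, who use sinusoidal probing. They prove local asymptotic stability for single integrators with unknown orthonormal input directions \cite{SS18}, and practical exponential stability for double integrators \cite{SS19}. Both results assume infinitesimal rigidity. The recent model-free tracking result \cite{WTP} for nonlinear plants is also of the practical type.

Our first main result, Theorem~\ref{thm-local}, gives exact convergence with a linear periodic controller that contains no model of the arm and measures only joint velocities and distances. One pair of gains works locally at every configuration that realizes the desired distances, for all networks obeying given bounds. The framework may be degenerate and the arms may be singular there. Near a desired shape that is rigid, even if not infinitesimally rigid, the limit has that shape. Under the rank conditions of \cite{Wu}, convergence is exponential. Our second main result, Theorem~\ref{thm-basin}, removes the smallness of the initial errors. Gains can be chosen for any compact subset of the region of attraction of the exact gradient flow and any bounded set of initial velocities and controller states.

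These improvements have a price. We assume analytic kinematics and bounds on some derivatives of the model, both of which are automatic for revolute arms. Neighbors must be given different probing frequencies, and their clocks must have the same rate. The phases are arbitrary, and no messages are exchanged during operation.

Several ingredients are borrowed. Sinusoidal probing comes from extremum seeking \cite{KW}, where harmonic observers \cite{Moase} and amplitudes that vanish at the optimum \cite{GZE} have been used before. Periodic linear control of uncertain plants goes back at least to \cite{KPT}. Our torque compensator and its error coordinate are multi-frequency versions of those in \cite{Wu}. The convergence argument is that of \L{}ojasiewicz \cite{Loj,AK}, which is also classical for damped second-order gradient systems \cite{HJ}. The new step is to probe each edge with an amplitude linear in its own error, and to arrange the loops so that the recovered gradient has a bias that is only \emph{quadratic} in the formation error. At a degenerate target, a bias linear in the error can exceed the gradient, however small its coefficient. A quadratic bias cannot.

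Section~\ref{sec-form} fixes the models and the problem. Section~\ref{sec-design} contains the controller and its local analysis, and Section~\ref{sec-basin} treats large initial errors. Section~\ref{sec-disc} proves two obstructions, one to exponential rates and one to time-invariant designs. Section~\ref{sec-con} concludes. The technical estimates are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec-form}

\textit{Notation.} Vectors carry the Euclidean norm, and linear and multilinear maps the induced norm. Matrix-valued states are treated as vectors of their entries. The derivative of a map is denoted by $D$. A symbol without its agent or edge index denotes the stacked vector or the block diagonal matrix. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Manipulator dynamics and kinematics}

For $i=1,\dots,N$, arm $i$ has joint position $q_i\in\R^n$, joint velocity $\xi_i=\dot q_i$, torque $u_i\in\R^n$ and end-effector position $x_i\in\R^m$, related by
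\begin{equation}\label{plant}
H_i(q_i)\dot\xi_i+C_i(q_i,\xi_i)\xi_i+G_i(q_i)=u_i,\qquad x_i=h_i(q_i)+x_{i0}.
\end{equation}
The Jacobian is $J_i=Dh_i$. The base positions $x_{i0}$ and the $C^2$ functions $H_i,C_i,G_i,h_i$ are unknown. We are given only a number $L\ge1$ for which the following hold at all $q_i,\xi_i$.
\begin{enumerate}[{\bf A1}]
\item $H_i$ is symmetric and $L^{-1}I\le H_i(q_i)\le LI$.
\item $\dot H_i=C_i+C_i^T$ and $\|C_i(q_i,\xi_i)\|\le L\|\xi_i\|$.
\item $h_i$ is real analytic, and $Dh_i$, $D^2h_i$, $DH_i$, $DG_i$, $D^2G_i$ have norm at most $L$.
\end{enumerate}
The data of a serial arm with revolute joints are trigonometric polynomials in $q_i$. Hence one $L$ serves any compact family of such arms with positive definite inertia.

\subsection{Formation graph and spring potential}

Let $\G$ be an undirected graph on $\{1,\dots,N\}$ with edge set $\E$ and degrees at most $\Delta$. Let $\E_i$ be the set of edges at $i$. A reference configuration $x^*$ defines the desired shape
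\[
\mathcal S=\{(I_N\otimes R)x^*+\mathbf 1_N\otimes y:\ R\in\mathrm{SO}(m),\ y\in\R^m\}.
\]
For an edge $k=\{i,j\}$ put $d_k=\|x_i^*-x_j^*\|$. We take $L$ so large that $d_k\le L$ for all $k$. The distance errors and the spring potential, as functions of the joint positions, are
\begin{equation}\label{W}
e_k(q)=\|x_i-x_j\|^2-d_k^2,\qquad W(q)=\tfrac12\|e(q)\|^2 .
\end{equation}
The spring torque in \cite{Wu} is a negative multiple of
$\nabla_{q_i}W=\sum_{k\in\E_i}e_k\nabla_{q_i}e_k$. Evaluating this expression requires $J_i$ and the relative positions.

We call the points of $\Z=\{q:e(q)=0\}$ \emph{targets}. The framework $(\G,x^*)$ is \emph{rigid} if all configurations near $x^*$ with edge lengths $d_k$ lie in $\mathcal S$. The same then holds near each point of $\mathcal S$. It is \emph{infinitesimally rigid} if, in addition, the derivative of the map from $x$ to the squared edge lengths attains its maximal rank at $x^*$ \cite{AR}.

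Since $W$ is analytic, the \L{}ojasiewicz gradient inequality \cite{Loj,AK} applies: for every $q^*\in\Z$ there are $\gamma\in[\frac12,1)$ and $\ell>0$ such that
\begin{equation}\label{loj}
W(q)^\gamma\le\ell\,\|\nabla W(q)\|\quad\text{for all $q$ near $q^*$}.
\end{equation}
We call $\gamma$ an \emph{exponent} of $q^*$, and we call $q^*$ \emph{nondegenerate} if $\frac12$ is an exponent. Because $\|e\|^2=2W^{1-\gamma}W^\gamma$ and $\gamma<1$, every target has a neighborhood on which
\begin{equation}\label{quad}
\|e(q)\|^2\le\|\nabla W(q)\| .
\end{equation}

The next fact is standard (cf.\ \cite[Proposition~3.7]{SS18}). It shows that the targets considered in \cite{Wu} are nondegenerate.

\begin{lemma}\label{lem-rank}
A target $q^*$ is nondegenerate if $De$ has constant rank near $q^*$. This is the case if $x(q^*)\in\mathcal S$, the framework is infinitesimally rigid, and each $J_i(q_i^*)$ has rank $m$.
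\end{lemma}

\textit{Proof:} By the rank theorem, $\Z$ is near $q^*$ a manifold with tangent spaces $\ker De$. For $q$ near $q^*$, let $q'$ be a nearest target, $y=q-q'$ and $A=De(q')$. Then $y\perp\ker A$, and the nonzero singular values of $A$ are locally bounded away from zero. The expansions $e(q)=Ay+O(\|y\|^2)$ and $\nabla W(q)=A^TAy+O(\|y\|^2)$ give $\|e(q)\|\le c\|\nabla W(q)\|$. In the stated special case, $e$ is locally a submersion followed by a map of constant rank. \done

\subsection{Formation control problem}

\begin{problem}\label{prob}
Knowing only $n$, $L$ and $\G$, design a dynamic control law in which arm $i$ measures only $\xi_i$ and $e_k$, $k\in\E_i$. For initial states near rest at any target, $q(t)$ must converge to a target and $\xi(t)$ to zero.
\end{problem}

\section{Jacobian-free Control Design}\label{sec-design}

The controller has two parts. A formation loop turns the distance errors into a reference joint velocity, and a velocity loop produces the torque. Both use the signals
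\[
\varphi(t)=\col(1,\cos t,\sin t,\dots,\cos Mt,\sin Mt),\qquad \varphi_i(t)=\varphi(t+\tau_i),
\]
where $M=n\Delta(\Delta+1)$ and $\tau_i$ is the arbitrary clock offset of arm $i$. Each arm can generate $\varphi_i$ with a linear oscillator.

\subsection{Formation control using edge-wise probing}

Split $\{1,\dots,M\}$ into $\Delta+1$ blocks of $n\Delta$ frequencies. By greedy coloring, give each arm a block that differs from those of its neighbors. Arm $i$ picks from its block pairwise distinct frequencies $\omega_{ikl}$, for $k\in\E_i$ and $l=1,\dots,n$, and forms
\[
\psi_{ik}(t)=\col\big(\cos\omega_{ik1}(t+\tau_i),\dots,\cos\omega_{ikn}(t+\tau_i)\big)=S_{ik}\varphi_i(t).
\]
Here $S_{ik}$ is the constant matrix that selects these $n$ entries of $\varphi_i$. For each $k\in\E_i$, the arm estimates the Fourier coefficients of $e_k$ by
\begin{equation}\label{theta}
\dot\theta_{ik}=\big(e_k-\varphi_i^T\theta_{ik}\big)\varphi_i,\qquad\theta_{ik}\in\R^{2M+1}.
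\end{equation}
Let $\mu_{ik}$ be the first entry of $\theta_{ik}$, that is, the estimated mean of $e_k$. With a gain $\eps>0$, the reference velocity is
\begin{equation}\label{v}
v_i=\eps\sum_{k\in\E_i}\big(\mu_{ik}\dot\psi_{ik}-S_{ik}\theta_{ik}\big).
\end{equation}

The idea is as follows. The first term makes the joints oscillate by approximately $\eps e_k\psi_{ik}$. The response of $e_k$ at these frequencies has coefficients close to $\eps e_k\nabla_{q_i}e_k$. The second term adds up these coefficients, and so moves the arm along $-\eps^2\nabla_{q_i}W$.

\subsection{Joint velocity control}

The torque has to balance gravity and to sustain the probing motion. We therefore apply the filter \eqref{theta} to the torque as well, and set
\begin{equation}\label{u}
u_i=-K_D(\xi_i-v_i)+\eta_i\varphi_i,\qquad
\dot\eta_i=(u_i-\eta_i\varphi_i)\varphi_i^T,
\end{equation}
with $\eta_i\in\R^{n\times(2M+1)}$ and $K_D>0$. If $\varphi_i$ is replaced by the constant $1$, the second equation becomes the gravity compensator of \cite{Wu} with unit gain.

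\subsection{Closed-loop system}

The state of \eqref{plant}, \eqref{theta}--\eqref{u} is $X=(q,\xi,\theta,\eta)$. Let $\bar\eta_i(q)=[\,G_i(q_i)\ \ 0\ \cdots\ 0\,]$, and define the rest state at $q$ and the total error by
\[
\bar X(q)=(q,0,0,\bar\eta(q)),\qquad E=\|e(q)\|+\|X-\bar X(q)\| .
\]
For each target $q^*$, the state $\bar X(q^*)$ is an equilibrium.

\begin{theorem}\label{thm-local}
There is $\eps^*>0$, depending only on $n$, $\Delta$ and $L$, with the following property. Consider any number of manipulators \eqref{plant} satisfying {\bf A1}--{\bf A3}, on any graph with degrees at most $\Delta$ and with $d_k\le L$. Apply the control law \eqref{theta}--\eqref{u} with
\begin{equation}\label{gains}
0<\eps\le\eps^*,\qquad K_D\ge\eps^{-2}.
\end{equation}
Then, for every target $q^*$, the equilibrium $\bar X(q^*)$ is uniformly stable. It has a neighborhood from which all solutions satisfy the following.
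\begin{enumerate}[(a)]
\item $X(t)\to\bar X(q_\infty)$ for some target $q_\infty$. If $x(q^*)\in\mathcal S$ and the framework is rigid, then $x(q_\infty)\in\mathcal S$.
\item If $q^*$ is nondegenerate, then $E(t)+\|q(t)-q_\infty\|\le c\,E(0)\exp(-\lambda\eps^2t)$.
\item If $\gamma>\frac12$ is an exponent of $q^*$, then $E(t)\le c\,(1+\eps^2t)^{-1/(4\gamma-2)}$.
\end{enumerate}
The neighborhood and the constants $c,\lambda>0$ depend on the network, the target and the exponent, but not on $\eps$, $K_D$ or the clock offsets.
\end{theorem}

\begin{remark}
The theorem solves Problem~\ref{prob}. By Lemma~\ref{lem-rank}, part (b) applies under the rigidity and nonsingularity assumptions of \cite[Theorem~4.1]{Wu}. It also applies to the double integrators of \cite{SS19}, for which $H_i=I$, $C_i=0$, $G_i=0$ and $h_i$ is an orthogonal map. There it gives exact exponential convergence, with a different controller, in place of practical stability.
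\end{remark}

We prepare the proof with a change of coordinates. Targets are in general not isolated, so $G(q)-G(q^*)$ need not be bounded by a multiple of $\|e(q)\|$. For this reason we measure the filter errors from steady states attached to the moving center of oscillation
\begin{equation}\label{r}
r_i=q_i-\eps\sum_{k\in\E_i}\mu_{ik}\psi_{ik}.
\end{equation}
Put $p_i(t,r)=\sum_{k\in\E_i}e_k(r)\psi_{ik}(t)$. Define $\theta^\circ_{ik}(r)$ and $\eta_i^\circ(r)$ by requiring that, for all $t$,
\begin{align}
\varphi_i(t)^T\theta_{ik}^\circ(r)&=e_k(r)+\eps\,De_k(r)\,p(t,r),\label{thetao}\\
\eta_i^\circ(r)\varphi_i(t)&=G_i(r_i)+\eps\,DG_i(r_i)\,p_i(t,r)+\eps H_i(r_i)\,\partial_t^2p_i(t,r).\label{etao}
\end{align}
For fixed $r$, the right-hand sides are trigonometric polynomials of degree at most $M$, so these coefficients exist and are unique. For $k=\{i,j\}$, only $p_i$ and $p_j$ enter \eqref{thetao}, and all their frequencies are distinct. Hence the first entry of $\theta^\circ_{ik}$ is $e_k(r)$, and $S_{ik}\theta_{ik}^\circ=\eps e_k(r)\nabla_{q_i}e_k(r)$. Summing over the edges gives the exact identity
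\begin{equation}\label{key}
\sum_{k\in\E_i}S_{ik}\theta^\circ_{ik}(r)=\eps\,\nabla_{q_i}W(r).
\end{equation}
The error coordinates are
\begin{equation}\label{err}
s=\xi-v,\qquad\tilde\theta=\theta-\theta^\circ(r),\qquad
\tilde\eta_i=\eta_i-\eta_i^\circ(r)-H_i(q_i)s_i\varphi_i^T,\qquad\zeta=(\tilde\theta,\tilde\eta).
\end{equation}
From $(r,s,\zeta)$ one recovers $\theta$, $q$, $\xi$ and $\eta$, in this order. The change of coordinates and its inverse are jointly continuous in the state, in $\eps\in[0,1]$ and in the phases $t+\tau_i$ modulo $2\pi$. For $q^*\in\Z$, the state $\bar X(q^*)$ corresponds to $(q^*,0,0)$.

Appendix~A provides a $2\pi$-periodic positive definite matrix $P(t)$ with
\begin{equation}\label{P}
\dot P-\varphi\varphi^TP-P\varphi\varphi^T=-I .
\end{equation}
With $P_i=P(t+\tau_i)$, define
\begin{gather*}
V=\tfrac12s^TH(q)s+\sum_i\sum_{k\in\E_i}\tilde\theta_{ik}^TP_i\tilde\theta_{ik}+\sum_i\tr(\tilde\eta_iP_i\tilde\eta_i^T),\\
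g=\|\nabla W(r)\|,\qquad\sigma=\big(\|\zeta\|^2+\eps^{-2}\|s\|^2\big)^{1/2}.
\end{gather*}
There is $b\ge1$, depending only on $L$ and $M$, such that for $\eps\le1$
\begin{equation}\label{b}
b^{-1}(\|s\|^2+\|\zeta\|^2)\le V\le b(\|s\|^2+\|\zeta\|^2)\le b\sigma^2 .
\end{equation}
The following estimates are proved in Appendix~B.

\begin{lemma}\label{lem-est}
For each $\rho\ge1$ there are $\eps_\rho\in(0,1]$ and $c_\rho\ge1$, depending only on $\rho,n,\Delta,L$, with this property. Let $0<\eps\le\eps_\rho$ and $K_D\ge\eps^{-2}$. At every time at which
\begin{equation}\label{region}
\|e(r)\|\le\rho,\qquad\|e(r)\|^2\le\rho g,\qquad V\le\rho,
\end{equation}
a closed-loop solution satisfies
\begin{gather}
\|\dot r+\eps^2\nabla W(r)\|\le c_\rho(\eps\sigma+\eps^3g),\label{est-r}\\
\dot V\le-\tfrac12\sigma^2+c_\rho\eps^4g^2,\label{est-V}\\
c_\rho^{-1}E^2\le W(r)+V\le c_\rho E^2,\qquad\|q-r\|\le c_\rho\eps E.\label{est-E}
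\end{gather}
\end{lemma}

\textit{Proof of Theorem~\ref{thm-local}:} We construct a Lyapunov function, bound the distance traveled by $r$, and then read off the conclusions.

{\sl Part~1.} Take $\rho=1$ in Lemma~\ref{lem-est}, and choose $\eps^*\in(0,\eps_1]$ with $c_1\eps^*+2c_1^3(\eps^*)^2\le\frac14$. This choice depends only on $n,\Delta,L$. Put
\[
U=W(r)+2c_1^2V,\qquad\Gamma=(\eps^2g^2+\sigma^2)^{1/2}.
\]
Whenever \eqref{region} holds with $\rho=1$, \eqref{est-r} and Young's inequality give
\[
\tfrac{d}{dt}W(r)\le-\eps^2g^2+c_1\eps g\sigma+c_1\eps^3g^2
\le-(\tfrac12-c_1\eps)\eps^2g^2+\tfrac12c_1^2\sigma^2 .
\]
Adding $2c_1^2$ times \eqref{est-V}, and using \eqref{est-r} once more, we obtain
\begin{equation}\label{Udot}
\dot U\le-\tfrac14\Gamma^2,\qquad\|\dot r\|\le3c_1\eps\Gamma .
\end{equation}

{\sl Part~2.} Fix a target $q^*$ and an exponent $\gamma$. Choose $\delta_0>0$ so that \eqref{loj}, \eqref{quad} and $\|e\|\le1$ hold on the closed ball of radius $\delta_0$ about $q^*$. Consider a time interval, starting at $t_0$, on which $r$ lies in this ball and $U\le1$. There \eqref{region} holds with $\rho=1$. Since $\frac12\le\gamma<1$ and $2c_1^2V\le1$,
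\[
U^\gamma\le W(r)^\gamma+(2c_1^2V)^{1/2}\le\ell g+c_1\sqrt{2b}\,\sigma\le\ell_1\Gamma/\eps,
\qquad\ell_1:=\ell+c_1\sqrt{2b}.
\]
Let $\ell_2=12c_1\ell_1/(1-\gamma)$. While $U>0$, it follows from \eqref{Udot} that
\begin{equation}\label{decay}
\dot U\le-\frac{\eps^2}{4\ell_1^2}U^{2\gamma},\qquad
-\frac{d}{dt}U^{1-\gamma}\ge\frac{(1-\gamma)\eps\Gamma}{4\ell_1}\ge\frac{\|\dot r\|}{\ell_2}.
\end{equation}
If $U$ vanishes, the state is an equilibrium and stays there. In either case,
\begin{equation}\label{length}
\int_{t_0}^t\|\dot r\|\le\ell_2\,U(t_0)^{1-\gamma}.
\end{equation}
Now suppose that
\begin{equation}\label{trap}
U(t_0)<1,\qquad\|r(t_0)-q^*\|+\ell_2U(t_0)^{1-\gamma}<\delta_0 .
\end{equation}
By \eqref{Udot} and \eqref{length}, there is no first time at which $U=1$ or $\|r-q^*\|=\delta_0$. So the solution is bounded, exists for all $t\ge t_0$, and obeys the above estimates throughout. By \eqref{length}, $r$ converges to a point $q_\infty$. By \eqref{decay}, $U\to0$. Thus $q_\infty\in\Z$, and \eqref{est-E} gives $X(t)\to\bar X(q_\infty)$. None of $\delta_0,\ell_1,\ell_2$ depends on $\eps$, $K_D$ or the clock offsets.

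{\sl Part~3.} As $X(t_0)\to\bar X(q^*)$, both $U(t_0)$ and $\|r(t_0)-q^*\|$ tend to zero, uniformly in $t_0$, the gains and the offsets. Hence \eqref{trap} holds on a neighborhood of $\bar X(q^*)$. The monotonicity of $U$, \eqref{length} and \eqref{est-E} then give uniform stability. In particular, $q_\infty$ is as close to $q^*$ as we wish if the neighborhood is small. Together with the definition of rigidity, this proves (a).

If $\gamma=\frac12$, then \eqref{decay} gives $U(t)\le U(0)\exp(-\eps^2t/(4\ell_1^2))$, and \eqref{length} gives $\|r(t)-q_\infty\|\le\ell_2U(t)^{1/2}$. With \eqref{est-E}, this is (b) with $\lambda=1/(8\ell_1^2)$. If $\gamma>\frac12$, integration of \eqref{decay} with $U(0)\le1$ gives
\[
U(t)\le\Big(1+\frac{(2\gamma-1)\eps^2t}{4\ell_1^2}\Big)^{-1/(2\gamma-1)},
\]
and (c) follows from \eqref{est-E}. \done

\begin{example}
Take two planar two-link arms with unit links, one desired distance $d>0$, and bases $d+4$ apart. The distance $d$ is attained only when the arms are stretched toward each other, so every target is singular and is excluded in \cite{Wu}. At such a target, the scalar $e$ has a minimum with positive definite Hessian. Thus $W$ is of order $\|q-q^*\|^4$, and $\|\nabla W\|$ is of order $\|q-q^*\|^3$. The smallest exponent is $\frac34$, and Theorem~\ref{thm-local} gives stability with $E(t)=O(1/t)$.
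\end{example}

\begin{remark}
The factor $\eps^2$ does not limit the attainable rate. For $\omega\ge1$, rewrite \eqref{plant} in the time $\omega t$, with velocity $\xi_i/\omega$ and input $u_i/\omega^2$. The rescaled model satisfies {\bf A1}--{\bf A3} with the same $L$ and has the same $W$. Applying the controller to it multiplies the rate in (b) by $\omega$, at the cost of faster probing and larger torques.
\end{remark}

\section{Convergence from Large Initial Errors}\label{sec-basin}

If the Jacobians were known and the joint velocities could be commanded directly, one could implement the gradient flow
\begin{equation}\label{flow}
\dot{\bar q}=-\nabla W(\bar q).
\end{equation}
Let $\bar q(t;q^0)$ be its solution from $q^0$, and let $\mathcal B$ be the set of all $q^0$ for which this solution converges to a target. The same control law reproduces this flow on compact subsets of $\mathcal B$. For example, it may be started from $\theta=0$ and $\eta=0$, with no information on gravity.

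\begin{theorem}\label{thm-basin}
Consider a network as in Theorem~\ref{thm-local}. Let $\mathcal K\subset\mathcal B$ be compact and let $R_0,\delta>0$. There is $\bar\eps>0$, depending on the network and on $\mathcal K,R_0,\delta$, such that the following holds for $0<\eps\le\bar\eps$ and $K_D\ge\eps^{-2}$. Every solution of \eqref{plant}, \eqref{theta}--\eqref{u} with $q(0)\in\mathcal K$ and $\|(\xi,\theta,\eta)(0)\|\le R_0$ converges to $\bar X(q_\infty)$ for some target $q_\infty$, and
\begin{equation}\label{shadow}
\sup_{t\ge0}\big\|q(t)-\bar q(\eps^2t;q(0))\big\|\le\delta .
\end{equation}
\end{theorem}

\textit{Proof of Theorem~\ref{thm-basin}:} By compactness, it suffices to treat $q(0)$ in some neighborhood of a given $q^0\in\mathcal B$. Let $q^*$ be the limit of $\bar q(\cdot\,;q^0)$, and let $\eps\le\eps^*$.

{\sl Part~1.} We first fix the constants. The closure $\Lambda$ of the forward orbit of $q^0$ is compact. Each of its points is a target or has $\nabla W\ne0$, since an orbit through a critical point is constant. By \eqref{quad} and compactness, there are $\delta_1>0$ and $\rho\ge1$ such that the first two inequalities in \eqref{region} hold for $r$ in the closed $\delta_1$-neighborhood $\Lambda_1$ of $\Lambda$. Enlarge $\rho$ so that $V(0)\le\rho-1$ whenever $q(0)\in\Lambda_1$, $\|(\xi,\theta,\eta)(0)\|\le R_0$ and $\eps\le1$.

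Next choose $\delta_2>0$, independent of the gains, with two properties.
\begin{enumerate}[(i)]
\item If $\|r(t_0)-q^*\|\le2\delta_2$ and $V(t_0)\le\delta_2$, then $X(t)$ converges to the rest state at a target, and $\|q(t)-q^*\|\le\delta/2$ for $t\ge t_0$.
\item Solutions of \eqref{flow} that start within $\delta_2$ of $q^*$ stay within $\delta/2$ of $q^*$.
\end{enumerate}
Property (i) follows from \eqref{length}, \eqref{trap} and \eqref{est-E}. Property (ii) follows in the same way, because \eqref{loj} gives $-\frac{d}{dt}W(\bar q)^{1-\gamma}\ge(1-\gamma)\|\dot{\bar q}\|/\ell$ near $q^*$ while $W(\bar q)>0$.

By continuous dependence, there are $T\ge1$ and a neighborhood of $q^0$ such that, for $q(0)$ in it, $\bar q(\cdot\,;q(0))$ stays within $\delta_1/2$ of $\Lambda$ on $[0,T]$ and is within $\delta_2$ of $q^*$ at time $T$.

{\sl Part~2.} In this part, $c$ may depend on all the above data, but not on the gains. Let $\eps\le\eps_\rho$ be small. By \eqref{r}, $\|r(0)-q(0)\|\le c\eps$, so $r(0)$ is interior to $\Lambda_1$. Let $\mathcal I$ be the largest initial subinterval of $[0,T/\eps^2]$ on which $r\in\Lambda_1$ and $V\le\rho$. On $\mathcal I$, the state and $g$ are bounded, and Lemma~\ref{lem-est} applies. From \eqref{b} and \eqref{est-V},
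\begin{equation}\label{Vbound}
V(t)\le(\rho-1)\exp(-t/(2b))+c\eps^4 .
\end{equation}
For an integer $j\in\mathcal I$, integrate \eqref{est-V} over $[j,j+1]\cap\mathcal I$ and apply the Cauchy--Schwarz inequality. This gives
\[
\int_{[j,j+1]\cap\mathcal I}\sigma\le\big(2V(j)+c\eps^4\big)^{1/2}\le c\big(\exp(-j/(4b))+\eps^2\big).
\]
Summation over $j\le T/\eps^2$ yields $\int_{\mathcal I}\sigma\le c$. Hence $\int_{\mathcal I}\|\dot r+\eps^2\nabla W(r)\|\le c\eps$ by \eqref{est-r}. The field $\eps^2\nabla W$ has Lipschitz constant at most $c\eps^2$ on $\Lambda_1$. Gronwall's inequality and \eqref{est-E} therefore give
\begin{equation}\label{close}
\|r(t)-\bar q(\eps^2t;q(0))\|+\|q(t)-r(t)\|\le c\eps,\qquad t\in\mathcal I .
\end{equation}
For small $\eps$, \eqref{Vbound} and \eqref{close} keep $V$ below $\rho$ and $r$ in the interior of $\Lambda_1$. So $\mathcal I=[0,T/\eps^2]$. For small $\eps$ they also give the bound in \eqref{shadow} on $\mathcal I$, and the hypothesis of (i) at $t_0=T/\eps^2$. Properties (i) and (ii) then give convergence, and the bound in \eqref{shadow} for $t\ge t_0$. \done

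\section{Further Discussion}\label{sec-disc}

Both theorems carry over to displacement-based control, with $\mathcal S$ the set of translates of $x^*$ and with connectedness in place of rigidity. One treats each coordinate of $x_i-x_j-(x_i^*-x_j^*)$ as the error of a separate edge between $i$ and $j$, and replaces $\Delta$ by $m\Delta$. These errors are analytic functions of $(q_i,q_j)$ with bounded first and second derivatives, which is all that the estimates use.

We next show that the condition in Theorem~\ref{thm-local}(b) cannot be weakened, even with an exact model, within the class of Lipschitz laws that leave a rest state only in response to a formation error.

\begin{proposition}\label{prop-rate}
Let $q^*$ be a target. Let a control law with state $\chi$ give a closed loop $\dot X=F(t,X)$, $X=(q,\xi,\chi)$, with $F$ continuous and locally Lipschitz in $X$. Suppose that a continuous map $\bar X(q)=(q,0,\bar\chi(q))$ satisfies $\|F(t,\bar X(q))\|\le c\|e(q)\|$ for $t\ge0$ and $q$ near $q^*$. Suppose also that, for some $\lambda>0$ and all $q^0$ near $q^*$, the solution from $\bar X(q^0)$ satisfies $\|e(q(t))\|\le c\exp(-\lambda t)\|e(q^0)\|$. Then $q^*$ is nondegenerate.
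\end{proposition}

\textit{Proof:} Write $e^0=e(q^0)$. Fix $T$, independent of $q^0$, with $\|e(q(T))\|\le\frac12\|e^0\|$. For $q^0$ near $q^*$, Gronwall's inequality shows that $y=q(T)-q^0$ satisfies $\|y\|\le c\|e^0\|$. Thus $e(q(T))=e^0+De(q^0)y+O(\|e^0\|^2)$. Taking the inner product with $e^0$ gives
\[
\tfrac12\|e^0\|^2\ge\|e^0\|^2-c\|\nabla W(q^0)\|\|e^0\|-c\|e^0\|^3 .
\]
Hence $\|e^0\|\le c\|\nabla W(q^0)\|$ near $q^*$. \done

The hypothesis on $F$ holds for our law and for the three laws of \cite{Wu}. So our controller achieves such an exponential estimate at every target at which any law in this class does.

The last result explains why we use a time-varying law. Consider two planar arms with $x_{10}-x_{20}=\col(d,0)$ and desired distance $d>0$. Let both have the kinematics $h^+$, or both $h^-$, where
\[
h^\pm(q_i)=\begin{bmatrix}\cos q_{i1}+\cos(q_{i1}+q_{i2}\pm\alpha)\\ \sin q_{i1}+\sin(q_{i1}+q_{i2}\pm\alpha)\end{bmatrix},\qquad0<\alpha<\frac\pi2 .
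\]
The dynamics are taken to be the same for the two signs, and the tool misalignment $\alpha$ may be arbitrarily small. For either sign, $q=0$ is a nonsingular target with a minimally and infinitesimally rigid framework. A time-invariant $C^1$ law that measures $q$, $\xi$ and $z=x_1-x_2$ gives equations $\dot X=F(X,z)$, in which $F$ does not depend on the sign. The following is a version of the classical obstruction to stabilizing plants of opposite gain.

\begin{proposition}\label{prop-ti}
Let $\mathcal M$ be a $C^1$ manifold of dimension $\nu\ge1$ through $X^*=(0,0,\chi^*)$, such that $F(X,z)=0$ for $X\in\mathcal M$ and $\|z\|=d$. Suppose that, for one sign, the closed-loop linearization at $X^*$ has $\nu-1$ zero eigenvalues, counted with algebraic multiplicity, and all others in the open left half-plane. Then $X^*$ is unstable for the other sign.
\end{proposition}

\textit{Proof:} Evaluate derivatives at $X^*$ and $z=\col(d,0)$. The matrix $F_0=\partial F/\partial X$ annihilates the tangent space of $\mathcal M$, so its characteristic polynomial $f_0(\lambda)$ is divisible by $\lambda^\nu$. The matrix $\partial F/\partial z$ annihilates $\col(0,1)$, the tangent to the circle $\|z\|=d$. The first coordinate of $z$ has derivative $\mp\sin\alpha\,[\,1\ \ 1\ \ {-1}\ \ {-1}\,]$ with respect to $q$. Hence the two linearizations are $F_0\pm F_1$, with $F_1$ of rank at most one. Their characteristic polynomials therefore satisfy $f_++f_-=2f_0$.

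Consequently, the monic polynomials $f_\pm(\lambda)/\lambda^{\nu-1}$ take opposite values at $0$. One of them is Hurwitz, and so is positive at $0$. The other is negative at $0$ and thus has a positive root. Instability follows from Lyapunov's first method. \done

For the adaptive law of \cite{Wu}, in the notation of that paper, one can take $\mathcal M=\{\xi=0,\ K_I\eta=G(q)\}$ with $q$ and the estimate $\hat a$ free. The $\nu-1$ zero eigenvalues then correspond to the manifold of equilibria $\mathcal M\cap\{e=0\}$. An estimate that is stabilizing in the above sense for one sign is thus destabilizing for the other. Theorem~\ref{thm-local}(b) covers both signs with the same controller and the same equilibrium.

\section{Conclusion}\label{sec-con}

Under {\bf A1}--{\bf A3}, a linear periodic feedback of joint velocities and distance errors solves the end-effector formation problem near every target, with no kinematic model and no rank condition. With suitable gains it also does so on compact subsets of the region of attraction of the exact gradient flow. We do not claim global convergence. The gain bounds have not been optimized or tested numerically, and we have not analyzed measurement noise, torque limits or unequal clock rates.

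\section*{Appendix}

\subsection*{A. Existence of $P(t)$}

This is the usual persistent excitation argument. Along $\dot y=-\varphi\varphi^Ty$ we have $\frac{d}{dt}\|y\|^2=-2(\varphi^Ty)^2$. If $\|y(2\pi)\|=\|y(0)\|$, then $\varphi^Ty=0$ on $[0,2\pi]$, so $y$ is constant. The entries of $\varphi$ are linearly independent, and hence $y=0$. The transition matrix $\Psi$ therefore satisfies $\|\Psi(2\pi,0)\|<1$, and it decays exponentially by periodicity. The matrix
\[
P(t)=\int_t^\infty\Psi(t',t)^T\Psi(t',t)\,dt'
\]
is periodic and positive definite, and differentiation gives \eqref{P}. It depends only on $M$.

\subsection*{B. Proof of Lemma~\ref{lem-est}}

Assume \eqref{region} and $\eps\le1$. Here $O(y)$ denotes a quantity of norm at most $cy$, where $c$ depends only on $\rho,n,\Delta,L$. In a formula with indices, the bound refers to the stack of the remainders over all indices. Put
\[
a=\|e(r)\|+\|\zeta\|,\qquad\beta=\eps\sigma+\eps^2g .
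\]
By \eqref{b} and \eqref{region}, $a$ and $s$ are $O(1)$, and $a^2\le2\rho g+2\|\zeta\|^2=O(g+\sigma)$. Therefore
\begin{equation}\label{small}
\|s\|\le\eps\sigma\le\beta,\qquad\eps\|\zeta\|\le\beta,\qquad\eps^2a^2=O(\beta).
\end{equation}

\textit{1) Bounds on the coordinates.} At $r$, every squared edge length is at most $L^2+\rho$. By {\bf A3}, the first two derivatives of each $e_k$ are bounded within any fixed distance of $r$. Each $e_k$ involves two arms, and each arm lies on at most $\Delta$ edges. So $De$ and $D^2e$ are bounded there as well, independently of $N$. Apply Parseval's identity to \eqref{thetao}, \eqref{etao} and their derivatives with respect to $r$. This gives
\begin{equation}\label{ss}
\theta^\circ(r)=O(\|e(r)\|),\quad\eta^\circ(r)-\bar\eta(r)=O(\|e(r)\|),\quad D\theta^\circ(r)=O(1),\quad D\eta^\circ(r)=O(1).
\end{equation}
With \eqref{v} and \eqref{r}, it follows that
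\begin{equation}\label{amp}
\theta=O(a),\qquad q-r=O(\eps\|\theta\|),\qquad v=O(\eps\|\theta\|).
\end{equation}
In particular, $\xi=O(1)$, and $De$ and $D^2e$ are $O(1)$ on the segment from $r$ to $q$. Hence $e(q)-e(r)$ and $\bar\eta(q)-\bar\eta(r)$ are $O(\|\theta\|)$. Inserting these bounds in \eqref{err} gives $E=O(\|e(r)\|+\|s\|+\|\zeta\|)$. Conversely, $\|\theta\|\le E$, and the same bounds show in turn that $e(r)$, $s$, $\tilde\theta$ and $\tilde\eta$ are $O(E)$. Together with \eqref{b} and \eqref{amp}, this proves \eqref{est-E}.

\textit{2) The formation loop.} The difference $\mu_{ik}-e_k(r)$ is an entry of $\tilde\theta_{ik}$, so $q-r=\eps p+O(\beta)$. Also $\|q-r\|^2=O(\eps^2a^2)=O(\beta)$. Taylor's formula and \eqref{thetao} give $e_k(q)=\varphi_i^T\theta_{ik}^\circ(r)+O(\beta)$. By \eqref{theta},
\begin{equation}\label{thdot}
\dot\theta_{ik}=-\varphi_i\varphi_i^T\tilde\theta_{ik}+O(\beta)=O(\sigma+\eps^2g).
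\end{equation}
Differentiate \eqref{r}, and use $\xi=s+v$, \eqref{v} and \eqref{key}. The terms $\mu_{ik}\dot\psi_{ik}$ cancel, leaving
\[
\dot r_i=-\eps^2\nabla_{q_i}W(r)+s_i-\eps\sum_{k\in\E_i}\big(S_{ik}\tilde\theta_{ik}+\dot\mu_{ik}\psi_{ik}\big).
\]
With \eqref{thdot} and $\|s\|\le\eps\sigma$, this proves \eqref{est-r}. In particular $\dot r=O(\beta)$, and \eqref{ss} yields
\begin{equation}\label{thtil}
\dot{\tilde\theta}_{ik}=-\varphi_i\varphi_i^T\tilde\theta_{ik}+O(\beta).
\end{equation}

\textit{3) The velocity loop.} Let $Y_i=H_i(q_i)\dot v_i+C_i(q_i,\xi_i)v_i+G_i(q_i)$, so that \eqref{plant} reads
\begin{equation}\label{sdot}
H_i\dot s_i+C_is_i=u_i-Y_i .
\end{equation}
From \eqref{v} and \eqref{thdot},
\[
\dot v_i=\eps\sum_{k\in\E_i}\big(\mu_{ik}\ddot\psi_{ik}+\dot\mu_{ik}\dot\psi_{ik}-S_{ik}\dot\theta_{ik}\big)=\eps\,\partial_t^2p_i+O(\beta).
\]
Moreover, {\bf A2}, {\bf A3}, \eqref{small} and \eqref{amp} give
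\begin{align*}
\big(H_i(q_i)-H_i(r_i)\big)\eps\,\partial_t^2p_i&=O(\eps^2a^2)=O(\beta),\\
C_i(q_i,\xi_i)v_i&=O\big((\|s\|+\|v\|)\|v\|\big)=O(\beta),\\
G_i(q_i)&=G_i(r_i)+\eps DG_i(r_i)p_i+O(\beta).
\end{align*}
Comparison with \eqref{etao} shows that $Y_i=\eta_i^\circ(r)\varphi_i+O(\beta)$. Since $\varphi_i^T\varphi_i=M+1$ and $s=O(\beta)$, we obtain from \eqref{err}
\begin{equation}\label{mis}
\eta_i\varphi_i-Y_i=\tilde\eta_i\varphi_i+O(\beta).
\end{equation}
By \eqref{sdot} and {\bf A2}, $\frac{d}{dt}(H_is_i)=u_i-Y_i+C_i^Ts_i$. Hence
\begin{align}
\dot{\tilde\eta}_i&=(u_i-\eta_i\varphi_i)\varphi_i^T-D\eta_i^\circ(r)\dot r-(u_i-Y_i+C_i^Ts_i)\varphi_i^T-H_is_i\dot\varphi_i^T\nonumber\\
&=-\tilde\eta_i\varphi_i\varphi_i^T+O(\beta).\label{etatil}
\end{align}
The torque has canceled, so the bound on the remainder does not involve $K_D$.

\textit{4) Upper bound of $\dot V$.} By \eqref{sdot}, {\bf A2}, \eqref{u} and \eqref{mis},
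\[
\frac{d}{dt}\Big(\frac12s^THs\Big)=s^T(u-Y)\le-K_D\|s\|^2+c\|s\|(\|\zeta\|+\beta).
\]
By \eqref{P}, \eqref{thtil} and \eqref{etatil}, the derivative of the other terms of $V$ is at most $-\|\zeta\|^2+c\|\zeta\|\beta$. Using $K_D\ge\eps^{-2}$, $\|s\|\le\eps\sigma$ and $\|\zeta\|\le\sigma$, we arrive at
\[
\dot V\le-\sigma^2+c\eps\sigma^2+c\eps^2\sigma g\le-\big(\tfrac34-c\eps\big)\sigma^2+c^2\eps^4g^2 .
\]
Choosing $\eps_\rho=\min\{1,1/(4c)\}$, and $c_\rho$ large enough, proves \eqref{est-V}. \done

\begin{thebibliography}{99}

\bibitem{Wu} H.~Wu, B.~Jayawardhana, H.~Garcia de Marina, and D.~Xu, ``Distributed formation control for manipulator end-effectors,'' arXiv:2107.04141, 2021.

\bibitem{WuCDC} H.~Wu, B.~Jayawardhana, H.~Garcia de Marina, and D.~Xu, ``Distributed formation control of manipulators' end-effector with internal model-based disturbance rejection,'' arXiv:2103.14595, 2021.

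\bibitem{Peng1} Z.~Peng, B.~Jayawardhana, and X.~Xin, ``Distributed formation control of end-effector of mixed planar fully- and under-actuated manipulators,'' arXiv:2309.07968, 2023.

\bibitem{Peng2} Z.~Peng, B.~Jayawardhana, and X.~Xin, ``Distributed end-effector formation control for mixed fully- and under-actuated manipulators with flexible joints,'' arXiv:2310.01101, 2023.

\bibitem{WangXie} H.~Wang and Y.~Xie, ``Task-space consensus of networked robotic systems: Separation and manipulability,'' arXiv:1702.06265, 2017.

\bibitem{Sun16} Z.~Sun, S.~Mou, B.~D.~O. Anderson, and M.~Cao, ``Exponential stability for formation control systems with generalized controllers: A unified approach,'' \emph{Systems Control Lett.}, vol.~93, pp.~50--57, 2016.

\bibitem{Theran} L.~Theran, D.~Zelazo, S.~Dewar, and B.~Schulze, ``Formation control from the generic combinatorial viewpoint: Edge dynamics and directed sensing,'' arXiv:2609.13423, 2026.

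\bibitem{Cao} M.~Cao, C.~Yu, and B.~D.~O. Anderson, ``Formation control using range-only measurements,'' \emph{Automatica}, vol.~47, no.~4, pp.~776--781, 2011.

\bibitem{Jiang} B.~Jiang, M.~Deghat, and B.~D.~O. Anderson, ``Simultaneous velocity and position estimation via distance-only measurements with application to multi-agent system control,'' \emph{IEEE Trans. Automat. Control}, vol.~62, no.~2, pp.~869--875, 2017.

\bibitem{SS18} R.~Suttner and Z.~Sun, ``Formation shape control based on distance measurements using Lie bracket approximations,'' \emph{SIAM J. Control Optim.}, vol.~56, no.~6, pp.~4405--4433, 2018; arXiv:1803.01606.

\bibitem{SS19} R.~Suttner and Z.~Sun, ``Exponential and practical exponential stability of second-order formation control systems,'' arXiv:1909.04996, 2019.

\bibitem{WTP} W.~Wang, Y.~Tan, and Y.~Pu, ``Model-free output tracking of nonlinear systems via high-frequency dither,'' arXiv:2611.36968, 2026.

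\bibitem{KW} M.~Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, no.~4, pp.~595--601, 2000.

\bibitem{Moase} W.~H. Moase, C.~Manzie, and M.~J. Brear, ``Newton-like extremum-seeking for the control of thermoacoustic instability,'' \emph{IEEE Trans. Automat. Control}, vol.~55, no.~9, pp.~2094--2105, 2010.

\bibitem{GZE} V.~Grushkovskaya, A.~Zuyev, and C.~Ebenbauer, ``On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties,'' \emph{Automatica}, vol.~94, pp.~151--160, 2018.

\bibitem{KPT} P.~P. Khargonekar, K.~Poolla, and A.~Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Automat. Control}, vol.~30, no.~11, pp.~1088--1096, 1985.

\bibitem{Loj} S.~\L{}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' in \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984, pp.~115--117.

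\bibitem{AK} P.-A. Absil and K.~Kurdyka, ``On the stable equilibrium points of gradient systems,'' \emph{Systems Control Lett.}, vol.~55, no.~7, pp.~573--577, 2006.

\bibitem{HJ} A.~Haraux and M.~A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{J. Differential Equations}, vol.~144, no.~2, pp.~313--320, 1998.

\bibitem{AR} L.~Asimow and B.~Roth, ``The rigidity of graphs, II,'' \emph{J. Math. Anal. Appl.}, vol.~68, no.~1, pp.~171--190, 1979.

\end{thebibliography}

\end{document}
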